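# Repairing Decision-Making Programs in Polynomial Time: Which Uncertainty Permits It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers have many weights. Populations have many correlated features. The known algorithms that provably repair a program against a probabilistic postcondition take time exponential in the number of features. We show that the need for this cost depends on the noise from which the precondition is built. We consider loop-free linear programs with boundedly many comparisons and any number of holes, inputs and random draws. With Gaussian noise, a repair that is optimal up to $\varepsilon$ can be found in time polynomial in the instance size and $\log(1/\varepsilon)$. With any noise of finite variance, continuous or discrete, it can be found in polynomial time for each fixed $\varepsilon$. Both results have converses under a standard complexity assumption. Adding any non-Gaussian law to the language rules out time polynomial in $1/\varepsilon$. Adding any law that violates the central limit theorem rules out polynomial time for some fixed $\varepsilon$. The lower bounds hold for a single linear classifier with constraints on group acceptance rates.

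## 1 Introduction

A probabilistic repair problem consists of a program, a distribution on its inputs, and an inequality between probabilities that the program violates. The task is to change the program's constants so that the inequality holds, while changing its output as rarely as possible. Albarghouthi, D'Antoni and Drews [2] introduced the problem and gave the algorithm DIGITS, which enumerates the labelings of a sample. Its number of synthesis queries is polynomial in the sample size but exponential in the VC dimension of the repair model [11]. The classifiers repaired in [2] have at most three features.

We ask when this exponential cost can be avoided. We bound the number of comparisons, and let the numbers of holes, inputs and random draws grow, with arbitrary linear dependencies among them. The precondition may draw from the Gaussian law and from one further law $\nu$. For instances of length $L$ and accuracy $\varepsilon$, the answer is as follows.

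| Noise $\nu$ | Examples | Achievable time | Not achievable |
|---|---|---|---|
| Gaussian | | $\mathrm{poly}(L,\log\frac1\varepsilon)$ | |
| Non-Gaussian, finite variance | Laplace, uniform, Bernoulli, Poisson | $\mathrm{poly}(L)$ for each $\varepsilon$ | $\mathrm{poly}(L,\frac1\varepsilon)$ |
| Not attracted to the normal law | Cauchy, Pareto of index below 2 | | $\mathrm{poly}(L)$ for some $\varepsilon$ |

**Technique: Heads and Flat Tails.** Each comparison depends strongly on a few draws, its *head*, and weakly on the rest, its *tail*. We treat heads as DIGITS treats whole programs, by enumerating their behavior on finitely many points. Tails that have no large coefficient matter only through their covariances. Prescribing these covariances is a non-convex problem in unboundedly many coupled variables. We solve it by a random walk steered by semidefinite programs.

**Theory: The Central Limit Theorem.** The lower bounds show that every deviation from Gaussian behavior can be used to compute. A constant number of acceptance probabilities can test whether all the weights of a classifier have nearly the same magnitude. Every non-Gaussian law gives such a test with an inverse-polynomial gap. Every failure of the central limit theorem gives one with a constant gap.

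**Application: Repairing Biased Classifiers.** The algorithms apply to linear classifiers and to small decision trees with linear tests, in any dimension. Each population group may follow its own linear structural equation model. Weights may be frozen or tied, and the result is a deterministic program of the original shape.

**Contributions.**

- We give a polynomial-time approximation scheme for repair under finite variance. It needs no density, smoothness or higher moment (Theorem 1).
- We give an algorithm for Gaussian noise that is polynomial in the number of bits of accuracy (Theorem 2).
- We prove the two lower bounds (Theorems 3 and 4). They single out the Gaussian law, and place the threshold for approximation schemes at the second moment (Corollary 1).

One borderline remains open. Some laws, such as Student's $t$ with two degrees of freedom, have infinite variance but are attracted to the normal law. For these we exclude time $\mathrm{poly}(L,1/\varepsilon)$ but do not settle fixed $\varepsilon$. Our exponents are large, and the algorithms have not been implemented.

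## 2 Illustrative Example

**Example Program.** A lender scores applicants on $n$ features. In the repair model, every weight is a hole.

```
fun lend(x1, ..., xn)
  return h0 + h1*x1 + ... + hn*xn > 0
```

**Probabilistic Precondition.** A coin selects a group $j\in\{1,2\}$. The features are $x=A_jZ+c_j$, where $Z$ consists of independent draws from $\nu$. The matrices $A_1,A_2$ are arbitrary.

**Probabilistic Postcondition.** Group 1 must be accepted more than $0.8$ times as often as group 2.

**Finding Repairs.** Linear classifiers shatter $n+1$ points in general position. DIGITS therefore meets at least $2^n$ labelings before its guarantee applies.

In group $j$, however, the score is a constant plus $w_j\cdot Z$, where $w_j=A_j^\top h$. If $\nu$ is Gaussian, only the mean and variance of the score matter. If $\nu$ is Laplace, the few largest entries of $w_j$ matter as well, and at high accuracy so does $\sum_i w_{ji}^4$. If $\nu$ is Cauchy, the spread of the score is $\sum_i|w_{ji}|$, so a non-quadratic quantity matters even at low accuracy. These are the three rows of the table.

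The entries of $w_1$ and $w_2$ cannot be chosen one at a time, since all of them depend on the same $h$.

## 3 The Probabilistic Repair Problem

**Noise.** Fix a law $\nu$ on $\mathbb R$ that is not a point mass and has a finite absolute moment of some positive order. To allow exact arithmetic, we assume that its atoms are rational, and that its mean and variance are rational if the variance is finite. We say that $\nu$ is *attracted to the normal law* if sums of independent copies, suitably centered and scaled, converge in law to $N(0,1)$.

**Program Model.** The precondition, the original program and the sketch are loop-free programs in rational linear arithmetic. The precondition may flip rationally biased coins and draw from $N(0,1)$ and from $\nu$. Let $Z=(Z_1,\dots,Z_n)$ list these independent draws, excluding the coins.

The sketch has holes $h\in\mathbb R^d$. A hole may multiply an input, but holes are never multiplied together. Thus the synthesis queries of [2] are linear.

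Execute the precondition, both programs and the events of the postcondition symbolically. Each comparison on each path tests the sign of a *guard*
$$g_j(Z;h)=w_j(h)\cdot Z+b_j(h),$$
where $w_j$ and $b_j$ are rational affine maps. If there are $t$ comparisons and coin flips in total, there are fewer than $2^t$ guards. Some bound on comparisons is necessary, since a sketch can evaluate any Boolean formula on the signs of its holes.

**Profiles.** The *profile* $\pi(h)$ is the law of the sign vector $(\operatorname{sgn}g_j(Z;h))_j$, with entries in $\{-,0,+\}$. We compare profiles in total variation distance. Every probability in the postcondition is a linear function of $\pi(h)$ with coefficients in $[0,1]$. So is the semantic distance $\mathrm{dist}$, the probability that the repaired and original programs disagree.

**Probabilistic Postconditions.** A postcondition is a conjunction of inequalities $e_l(\pi)>0$. Each $e_l$ is a rational polynomial with exponents in unary, scaled to be 1-Lipschitz on profiles. Ratios, as in group fairness, take this form after clearing denominators.

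We call $h$ *correct* if every $e_l(\pi(h))>0$, and *$\varepsilon$-safe* if every $e_l(\pi(h))\ge\varepsilon$. This margin takes the place of the $\alpha$-robustness of [2]. Every correct $h$ is $\varepsilon$-safe for some $\varepsilon>0$.

**Repair Problem.** An instance of $\mathrm{Repair}(\nu,k)$ consists of at most $k$ guards, at most $k$ polynomials $e_l$, and the function $\mathrm{dist}$. Its bit length is $L$. An *$\varepsilon$-repair* is a correct $h$ such that
$$\mathrm{dist}(\pi(h))\le \mathrm{dist}(\pi(h^*))+\varepsilon\quad\text{for every $\varepsilon$-safe }h^*\in\mathbb R^d .$$
An algorithm *solves the problem to accuracy $\varepsilon$* if, with probability at least $2/3$, it returns an $\varepsilon$-repair or rightly reports that no $\varepsilon$-safe vector exists. The competitor $h^*$ may have arbitrary magnitude and precision.

## 4 Repair Under Finite Variance

In this section $\nu$ has finite variance. By adjusting the $b_j$, we may assume that it has mean zero. Write $\langle u,v\rangle=\mathrm{Cov}(u\cdot Z,v\cdot Z)$ and $\|u\|^2=\langle u,u\rangle$. This norm is within constant factors of the Euclidean norm $|u|$. The letters $C,c$ denote positive constants depending only on $\nu$.

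We use three small rational parameters, chosen in the order $\rho,\tau,\delta$. All proofs are in Appendix A.

### 4.1 Heads and Tails

Given a *head* $H\subseteq\{1,\dots,n\}$, split each guard as
$$g_j(Z;h)=a_j(Z_H;h)+\bar w_j(h)\cdot Z,$$
where the *tail* $\bar w_j$ is $w_j$ with its entries in $H$ set to zero. The first lemma is a critical-index argument in the style of [15, 20].

**Lemma 1 (Small heads).** *For $\rho,\delta\in(0,\frac12)$ there is $K=\mathrm{poly}(k/(\rho\delta))$ such that every $h$ has a head of size at most $K$ for which each guard is of one of the following kinds. Here $t_j=\|\bar w_j(h)\|$.*

- *Exact: $t_j=0$.*
- *Flat: $t_j>0$ and $\|\bar w_j(h)\|_\infty\le\delta t_j$.*
- *Dominated: $t_j>0$ and $\mathbb P(|a_j(Z_H;h)|\le t_j/\rho)\le\rho$.*

*For rational $h$, such a head can be computed in polynomial time.*

Discretize $\nu$ and $N(0,1)$ to finitely supported rational laws, changing the mass of each interval by at most $\rho/K$. Single points count as intervals. This is possible because the atoms are rational. Let $\Omega\subset\mathbb Q^H$ be the support of the discretized head.

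Partition $\mathbb R$ into *cells*: the rays $(-\infty,-1/\rho)$ and $(1/\rho,\infty)$, and finitely many rational intervals of length at most $\rho^2$.

Fix a target $h^*$, with the head and kinds given by Lemma 1. For each non-exact guard choose a *scale* $s_j^*\in[t_j/2,t_j]$, and put $u_j^*=\bar w_j(h^*)/s_j^*$. Given another vector $h$ and scales $s_j>0$, put $u_j=\bar w_j(h)/s_j$. We say that $(h,s)$ *matches* $(h^*,s^*)$ if the following hold.

- **(M1)** For exact $j$, we have $\bar w_j(h)=0$, and $a_j(z;h)$ has the sign of $a_j(z;h^*)$ for all $z\in\Omega$. For non-exact $j$, the numbers $a_j(z;h)/s_j$ and $a_j(z;h^*)/s_j^*$ lie in the same cell for all $z\in\Omega$.
- **(M2)** For non-exact $i,j$, we have $|\langle u_i,u_j\rangle-\langle u_i^*,u_j^*\rangle|\le\tau$.
- **(M3)** For flat $j$, we have $\|u_j\|_\infty\le\tau$.

Let $\hat\pi(h)$ be the profile obtained by discretizing the draws in $H$ and replacing each other draw by a centered Gaussian of the same variance.

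**Lemma 2 (Matching preserves profiles).** *For all $k,\rho$ there is $\tau\in(0,\frac12)$ such that the following holds for every $\delta\le\tau/4$. If $(h,s)$ matches $(h^*,s^*)$, then $\pi(h)$, $\hat\pi(h)$ and $\pi(h^*)$ are within $Ck\rho$ of each other. If $\nu$ has a finite moment of order greater than $2$, then $1/\tau=\mathrm{poly}(k/\rho)$.*

**Lemma 3 (Short targets).** *For every $h^*\in\mathbb R^d$, some rational vector of bit length $O_{k,\rho}(L^{O(1)})$ has a profile within $Ck\rho$ of $\pi(h^*)$.*

### 4.2 Finding Flat Tails

Conditions (M1) and (M3) are linear, but (M2) is not convex. The next lemma handles it.

**Lemma 4 (Flat rounding).** *Fix $r,R\ge1$ and $\theta\in(0,1)$. There is a randomized polynomial-time procedure ROUND with the following guarantee. Its input is a rational affine subspace $\mathcal A\subseteq\mathbb R^D$, a set $I$ of coordinates, and rational symmetric matrices $Q_1,\dots,Q_r$ of operator norm at most $1$. Suppose that $y^*\in\mathcal A$ satisfies*
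$$|y^*|\le R,\qquad \max_{i\in I}|y_i^*|\le\theta^2/(20R).$$
*Then, with probability at least a positive constant depending only on $r,R,\theta$, ROUND returns $y\in\mathcal A$ with*
$$\max_{i\in I}|y_i|\le\theta,\qquad |y^\top Q_ly-y^{*\top}Q_ly^*|\le\theta\quad(1\le l\le r).$$

ROUND moves within a subspace, so it can change the tails while leaving the heads exactly as they are. This preserves ties, which matter when $\nu$ has atoms. Fixing the heads removes only boundedly many directions of movement. Algorithm 1 enumerates the position of the tails in those directions.

```
Procedure FLATREPAIR(instance, ε)
  candidates ← ∅
  foreach head, kinds, scales, signs and cells in (M1),
          and position in the fixed directions do
      h0 ← a solution of these linear constraints, if any
      repeat a constant number of times
          h ← h0 with its tails changed by ROUND
          candidates ← candidates ∪ {h}
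  estimate the profile of each candidate
  discard those with some estimated e_l below ε/2
  return the one of least estimated distance, or ⊥ if none is left
```
**Algorithm 1.** Repair under finite variance

**Theorem 1 (Approximation scheme).** *Let $\nu$ have finite variance. For every $k$ and $\varepsilon>0$, Algorithm 1 solves $\mathrm{Repair}(\nu,k)$ to accuracy $\varepsilon$ in time polynomial in $L$, with rational output. If $\nu$ has a finite moment of order greater than $2$, the time is $O_{k,\varepsilon}(L^{\mathrm{poly}(k/\varepsilon)})$.*

## 5 Repair Under Gaussian Noise

Optimal repairs typically lie on the boundary of the correct region [2], and a postcondition may concern a very rare group. Both situations call for very small $\varepsilon$. Under Gaussian noise this is affordable, because the profile depends on $h$ only through $O(k^2)$ polynomials of degree at most two.

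**Lemma 5 (Piecewise rational profiles).** *Fix $k$. The space of pairs $(A,b)\in\mathbb R^{k\times k}\times\mathbb R^k$ has a finite partition, each part defined by a conjunction of polynomial sign conditions, with the following property. Let $p$ be a rational polynomial probability density on $[-1,1]$, and let $\xi\sim p^{\otimes k}$. On each part, the law of $\operatorname{sgn}(A\xi+b)$ is given by rational functions of $(A,b)$ whose denominators do not vanish there. These functions are computable in time polynomial in the degree and bit length of $p$.*

**Theorem 2 (High-precision repair).** *If $\nu$ is Gaussian, then for every $k$ a deterministic algorithm solves $\mathrm{Repair}(\nu,k)$ to accuracy $\varepsilon$ in time $\mathrm{poly}(L,\log(1/\varepsilon))$. It returns the holes as real algebraic numbers.*

## 6 Limits of Efficient Repair

An arbitrary law need not be computable, and it may behave badly only at widely separated scales. We therefore use the following form of the hardness of NP.

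**(H)** No family of polynomial-size circuits decides SAT on infinitely many input lengths.

In this section, $Z,Z_1,Z_2,\dots$ are independent, and each is the *difference* of two draws from $\nu$. They are therefore symmetric. Put $S_a(x)=a\sum_i x_iZ_i$.

**Lemma 6 (Sign vectors).** *There are $\gamma>0$ and a polynomial-time map from formulas to nonempty rational affine subspaces $V\subseteq\mathbb R^n$ with the following properties. If the formula is satisfiable, $V$ meets $\{\pm1\}^n$. Otherwise every $x\in V$ is **far**, meaning that at least $\gamma n$ coordinates satisfy $\big||x_i|-1\big|\ge\frac1{10}$.*

A *test function of degree $D$* has the form $F(y)=c_0+P(y)e^{-y^2/2}$, where $P$ is a polynomial of degree at most $D$. A pair $(a,\beta)$ with $0<\beta\le\frac12$ *separates at size $N$* if
$$\big|\mathbb EF(S_a(x))-\mathbb EF(S_a(\mathbf 1))\big|\ge\beta$$
for every $n\in[N/2,N]$ and every far $x\in\mathbb R^n$ with $\big||x|^2/n-1\big|\le\beta$.

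**Lemma 7 (From separation to hardness).** *Assume (H), and fix a test function of degree $D$. Suppose that for infinitely many $N$ some pair $(a,\beta)$ separates at size $N$, with $a$ rational of $\mathrm{poly}(N)$ bits and $\beta\ge N^{-O(1)}$. Then $\mathrm{Repair}(\nu,D+4)$ cannot be solved in time $\mathrm{poly}(L,1/\varepsilon)$. If $\beta$ is constant, it cannot be solved in polynomial time for some fixed $\varepsilon$.*

For an integer $J\ge0$, define
$$f_J(v)=\int_0^v e^{-u/2}\sum_{l=0}^J\frac{(u/2)^l}{l!}\,du,\qquad F_J(y)=f_J(y^2).$$
Then $F_J$ is a test function of degree $2J$. The function $f_J$ is bounded, increasing and strictly concave on $[0,\infty)$, and $f_J(v)=v+O(v^{J+2})$ near zero. Constants may now also depend on $J$. Put
$$m(a)=\mathbb E\min(1,a^2Z^2),\qquad W(a)=\mathbb P(1\le|aZ|<2).$$

**Lemma 8 (Near additivity).** *Let $X_1,\dots,X_n$ be independent and symmetric, and let $\mu_q=\sum_i\mathbb E\min(1,|X_i|^q)$. Then*
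$$\Big|\mathbb EF_J\Big(\sum_iX_i\Big)-\sum_i\mathbb EF_J(X_i)\Big|\le C\mu_2\min\big(\mu_2,\ n^{2J+1}\mu_{2J+2}\big).$$

**Lemma 9 (Concavity gap).** *If $x\in\mathbb R^n$ is far and $\big||x|^2/n-1\big|\le\beta$, then*
$$n\,\mathbb EF_J(aZ)-\sum_i\mathbb EF_J(ax_iZ)\ge n\big(cW(a)-C\beta\,m(a)\big).$$

It remains to find scales at which the concavity gap exceeds the error in additivity. When all moments are finite, we use the first non-Gaussian cumulant instead.

**Theorem 3 (Failure of the central limit theorem).** *Assume (H). If $\nu$ is not attracted to the normal law, there is $\varepsilon>0$ such that no randomized polynomial-time algorithm solves $\mathrm{Repair}(\nu,4)$ to accuracy $\varepsilon$.*

**Theorem 4 (Non-Gaussian noise).** *Assume (H). If $\nu$ is not Gaussian, there is $k$ such that no randomized algorithm solves $\mathrm{Repair}(\nu,k)$ in time $\mathrm{poly}(L,1/\varepsilon)$.*

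The hard instances have the form of Sect. 2. They constrain only the probabilities $\mathbb P(g_j>0)$, and do so linearly. Each guard can be written as $v_0+h\cdot v$, with $(v_0,v)$ affine in the draws. It is therefore the score of one fixed linear sketch on one population group. Theorem 3 needs only three groups.

A law attracted to the normal law has finite moments of all orders below $2$ [13]. The four theorems thus give the following.

**Corollary 1 (Classification).** *Assume (H).*

1. *$\mathrm{Repair}(\nu,k)$ is solvable in time $\mathrm{poly}(L,1/\varepsilon)$ for every $k$ if and only if $\nu$ is Gaussian.*
2. *It is solvable in polynomial time for all fixed $k,\varepsilon$ if $\nu$ has a finite second moment. This fails if some absolute moment of positive order below $2$ is infinite.*

## 7 Related Work

**Program Repair and Synthesis.** The problem and DIGITS are due to [2]. The follow-up [11] bounds the synthesis queries by $O(m^{v+1})$, for $m$ samples and VC dimension $v$. Those algorithms accept any precondition and any repair model of finite VC dimension. Ours use the structure of linear programs to remove the dimension from the exponent. Smoothed proof search [7] optimizes numerically and seeks local optima.

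**Threshold Functions.** Splitting a linear form into a head and a regular tail goes back to Servedio [20]. It was extended to several halfspaces under product distributions in [15], and Lemmas 1 and 2 follow that method. The closest approximation schemes, for distributed storage [8] and stochastic knapsack [9], use it too. There each decision variable multiplies its own independent random variable. In repair, the coefficients range over an arbitrary affine subspace, which is why Lemma 4 is needed. The idea of shrinking a covariance before rounding comes from work on semidefinite hierarchies [3, 4].

**Quadratic Systems.** Barvinok [5] showed that a fixed number of homogeneous quadratic equations is tractable. Theorem 2 rests on the extension by Grigoriev and Pasechnik [16].

**Proper Learning.** Proper agnostic learners are known under one Gaussian for halfspaces [10], and for functions of $k$ halfspaces with dimension dependence $n^{\tilde O(k^2/\varepsilon^2)}$ [21]. A constant-factor guarantee is known for one halfspace under log-concave laws [23]. These results allow arbitrary labels, which ours do not. They minimize one error over free weights, whereas we meet several constraints across differently distributed groups.

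**Algorithmic Fairness and Hardness.** Reductions to cost-sensitive learning [1] assume an optimization oracle and return randomized classifiers. The hardness results for fair or agnostic linear classification in [18, 22] use worst-case distributions. Ours hold for each prescribed noise law. For stable laws, Theorem 3 is close in spirit to the hardness of matrix $p$-norms [6]. Reading power sums of coefficients from cumulants is familiar from independent component analysis [14].

## A Proofs

**Proof of Lemma 1.** Start with $H=\emptyset$ and an integer $q$, chosen below. Suppose that some guard $j$ has been charged fewer than $2q$ times and has a tail entry with $|w_{ji}|>\delta\|\bar w_j\|$. Then move $i$ into $H$, charge $j$, and repeat. At the end $|H|\le2qk=:K$, and every guard charged fewer than $2q$ times is exact or flat.

Consider a guard $j$ that was charged $2q$ times and has final tail norm $t_j>0$. Each charge multiplies $\|\bar w_j\|^2$ by at most $1-c\delta^2$. So each of the first $q$ entries charged to $j$ satisfies
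$$|w_{ji}|\ge\delta(1-c\delta^2)^{-q/2}\,t_j .$$

Let $\mathcal Q(X,\ell)$ be the largest probability that $X$ lies in a closed interval of length $\ell$. The draws are not constant, so $\mathcal Q(Z_i,c)\le1-c$ for some $c>0$. For $q\ge C\delta^{-2}\log(1/(\rho\delta))$, each of these $q$ entries therefore has $\mathcal Q(w_{ji}Z_i,2t_j/\rho)\le1-c$.

The Kolmogorov–Rogozin inequality [19] states that, for independent $X_i$,
$$\mathcal Q\Big(\sum_iX_i,\ell\Big)\le C\Big(\sum_i\big(1-\mathcal Q(X_i,\ell)\big)\Big)^{-1/2}.$$
Hence $\mathbb P(|a_j|\le t_j/\rho)\le C/\sqrt q$, which is at most $\rho$ once $q\ge C^2/\rho^2$. ∎

**Proof of Lemma 2.** The target matches itself, since $\|u_j^*\|_\infty\le2\delta$ for flat $j$. By (M2), all normalized tails have variance in $[\frac12,5]$. We compare four experiments: $h$ or $h^*$, with true or Gaussian tail draws.

First discretize the head, one draw at a time. As a function of one draw, the sign vector is constant on each of at most $2k+1$ intervals. The total change in any profile is thus at most $3k\rho$. Similarly, after discretization a dominated guard has $|a_j(z;h^*)|/s_j^*\le1/\rho$ with probability at most $2\rho$. Discard these values of $z$, at total cost $2k\rho$, and fix any other $z\in\Omega$.

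Exact guards have the same sign in all four experiments. If a guard's normalized head value lies in a ray, Chebyshev's inequality shows that the guard has the sign of that ray, except with probability $5\rho^2$. This covers all dominated guards. The remaining guards are flat, and their normalized head values for $h$ and $h^*$ differ by at most $\rho^2$.

Fix a set $E$ of sign vectors for the remaining guards. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$f_-(y)=\sum_{\sigma\in E}\prod_j\chi(\sigma_jy_j/\rho),\qquad f_+(y)=1-\sum_{\sigma\notin E}\prod_j\chi(\sigma_jy_j/\rho).$$
Then $0\le f_-\le\mathbf 1[\operatorname{sgn}y\in E]\le f_+\le1$, and $f_-=f_+$ when all $|y_j|\ge\rho$. The nonzero summands live on disjoint open orthants, so partial derivatives of order $r\le3$ are at most $C\rho^{-r}$.

Replace the tail draws by Gaussians one at a time. The vector $v_i=(u_{ji})_j$ satisfies $\|v_i\|_1\le k\tau$, and $\sum_i\|v_i\|_1^2\le Ck^2$. Means and variances agree, so Taylor's formula bounds the total change in $\mathbb Ef_\pm$ by
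$$Ck^2\rho^{-2}\max_\xi\ \mathbb E\big[\xi^2\min(1,k\tau|\xi|/\rho)\big].\tag{1}$$
Here $\xi$ has law $\nu$ or the Gaussian law of the same variance.

Interpolating between the Gaussian covariance matrices for $h$ and $h^*$ changes $\mathbb Ef_\pm$ by at most $Ck^2\tau/\rho^2$. Changing the head values costs at most $Ck\rho$. Finally, with Gaussian tails $\mathbb E(f_+-f_-)\le Ck\rho$, because every variance is at least $\frac12$.

By dominated convergence, (1) tends to zero with $\tau$. It does so at a polynomial rate if a moment of order above $2$ is finite. Choose $\tau$ so that both (1) and $k^2\tau/\rho^2$ are at most $\rho$. This choice does not depend on $\delta$ or $K$. The four probabilities of $E$ then agree to within $Ck\rho$. ∎

**Proof of Lemma 3.** Let $\eta=c\tau/n$. For each non-exact guard choose a rational vector $r_j$, with $O(\log(n/\tau))$ bits per entry, such that $\|r_j-u_j^*\|_\infty\le\eta$. Consider (M1) together with
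$$s_j>0,\qquad\|\bar w_j(h)-s_jr_j\|_\infty\le\eta s_j .$$
After multiplying the cell conditions by $s_j$, this is a rational system of strict and weak linear inequalities in $(h,s)$. It has the solution $(h^*,s^*)$, and hence a rational solution of length polynomial in that of the system.

Every solution has $\|u_j-u_j^*\|_\infty\le2\eta$. For small $c$ this implies (M2) and (M3), and Lemma 2 applies. ∎

**Proof of Lemma 4.** Put $\delta_0=\theta^2/(20R)$ and $\lambda=\theta^2/(700rR^2)$. Guess numbers $\beta_l$ within $\theta/8$ of $y^{*\top}Q_ly^*$ from a finite grid. Start with $p=0$. We maintain the invariant $|y^*-p|\le R$.

*One round.* Consider the distributions on $\mathcal A$ that satisfy
$$\mathbb Ey_i^2\le2\delta_0^2\ \ (i\in I),\qquad|\mathbb E\,y^\top Q_ly-\beta_l|\le\theta/4,\qquad\mathbb E|y-p|^2\le2R^2 .$$
Among them, minimize $\|M\|_F^2$, where $M=\mathbb E(y-p)(y-p)^\top$. This is a semidefinite program in the first two moments, and the point mass at $y^*$ is feasible. Let $\bar y$ and $\Sigma$ be the mean and covariance of the solution.

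*Case 1: $\|M\|_F\le\lambda$.* Return $y\sim N(\bar y,\Sigma)$, which lies in $\mathcal A$. Since $M=\Sigma+(\bar y-p)(\bar y-p)^\top$ and $|p|\le2R$, we have
$$\|\Sigma\|_F\le\lambda,\qquad|\bar y|\le3R,\qquad\mathbb E|y|^2\le12R^2.$$
Therefore
$$\mathrm{Var}(y^\top Q_ly)=2\operatorname{tr}\big((Q_l\Sigma)^2\big)+4\bar y^\top Q_l\Sigma Q_l\bar y\le38R^2\lambda .$$
By Chebyshev's inequality, all $r$ forms are within $\theta/2$ of their means with probability at least $3/4$. Moreover,
$$\mathbb E\sum_{i\in I}y_i^4\le3\sum_{i\in I}(\mathbb Ey_i^2)^2\le72\,\delta_0^2R^2<\theta^4/4 .$$
So $y$ has all the required properties with probability at least $1/2$.

*Case 2: $\|M\|_F>\lambda$.* Let $x=y^*-p$. The matrix $xx^\top$ is feasible and the feasible set is convex. Optimality of $M$ therefore gives $x^\top Mx\ge\|M\|_F^2$. We use only that $x^\top Mx\ge\lambda^2/2$.

Draw $e\sim N(0,M)$ and replace $p$ by $p+\lambda e/(40R^2)$. We have $\mathbb P(e\cdot x\ge\lambda/2)>0.23$ and $\mathbb P(|e|^2>20R^2)\le0.1$. So, with probability more than $1/8$, the quantity $|y^*-p|^2$ falls by at least
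$$\frac{\lambda^2}{40R^2}-\frac{\lambda^2}{80R^2}=\frac{\lambda^2}{80R^2}.$$

Such a fall can occur at most $80R^4/\lambda^2$ times in succession, and we allow one more round than that. With probability bounded below in terms of $r,R,\theta$, the guess is right, every step succeeds, and Case 1 returns a good vector.

*Precision.* The point mass satisfies the displayed constraints with slack. The feasible set is therefore bounded and contains a ball of radius $2^{-\mathrm{poly}}$ in the space of moments on $\mathcal A$. The ellipsoid method [17] finds a feasible point within $\zeta$ of the optimum.

Compare $M$ with $M+t(xx^\top-M)$ for $t=\sqrt\zeta/(3R^2)$. This gives $x^\top Mx\ge\|M\|_F^2-3R^2\sqrt\zeta$, which suffices for small $\zeta$. Gaussians are drawn to polynomially many bits. The last one is drawn in a rational basis, so that $y\in\mathcal A$ exactly. ∎

**Proof of Theorem 1.** Choose $\rho=c\varepsilon/k$ so that the errors in Lemmas 2 and 3 are at most $\varepsilon/20$. Take $\tau$ from Lemma 2. Put $R=Ck$, $\theta=c\tau$ and $\delta=\theta^2/(60R)$. These determine $K$ and the discretized laws, which are built into the algorithm.

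Fix an $\varepsilon$-safe vector whose distance is within $\varepsilon/10$ of the infimum over such vectors. Let $h^*$ be the short vector that Lemma 3 gives for it, and apply Lemma 1 to $h^*$. The algorithm enumerates:

- the head, in at most $(n+1)^K$ ways;
- scales $s_j=s_j^*$ that are powers of two, in $O_{k,\varepsilon}(L^{O(k)})$ ways;
- the kinds, and the signs and cells in (M1), in $O_{k,\varepsilon}(1)$ ways.

Consider the right choices. Let $\mathcal H$ be the affine space of those $h$ for which the exact guards have zero tails. Let $y(h)$ be the concatenation of the normalized tails $u_j$. Let $\mathcal W$ be the direction space of $y(\mathcal H)$. Let $\mathcal V\subseteq\mathcal W$ be the image of those directions in $\mathcal H$ that leave every coefficient of every $a_j$ unchanged.

The orthogonal complement $\mathcal U$ of $\mathcal V$ in $\mathcal W$ has dimension at most $k(K+1)$, and $|y(h^*)|\le R-1$. So we can enumerate $O_{k,\varepsilon}(1)$ rational boxes in $\mathcal U$, each of diameter at most $\delta$, one of which contains the projection of $y(h^*)$.

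For that box, linear programming finds $h_0\in\mathcal H$ that satisfies (M1) and whose $y(h_0)$ projects into the box. Such a vector exists, because $h^*$ is one. The affine space $\mathcal A=y(h_0)+\mathcal V$ then contains a point $y^*$ with $|y^*-y(h^*)|\le\delta$.

Let $I$ consist of the coordinates of the flat guards. On $I$, the entries of $y^*$ are at most $3\delta=\theta^2/(20R)$ in absolute value. Apply Lemma 4 to the forms $\langle u_i,u_j\rangle$, divided by a constant so that their norms are at most $1$. When ROUND succeeds, its output satisfies (M3), and it satisfies (M2) because $C\theta+CR\delta\le\tau$.

Lift this output to $h\in\mathcal H$ with the same heads as $h_0$. Then (M1) holds as well. By Lemmas 2 and 3, $\pi(h)$ is within $\varepsilon/10$ of the profile of the safe vector. A constant number of repetitions produces such a candidate with probability $0.9$.

To estimate the profile of an arbitrary candidate $h$, compute its own head and sample from $\hat\pi(h)$. By Lemma 2 with $h$ as the target, polynomially many samples make all estimates accurate to $\varepsilon/10$ with probability $0.9$.

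In that event, every retained candidate has all $e_l\ge0.4\varepsilon$ and is correct. The good candidate is retained. The returned distance therefore exceeds the infimum by at most $4\varepsilon/10$. The total time is $O_{k,\varepsilon}(L^{K+O(k)})$, and $K=\mathrm{poly}(k/\varepsilon)$ under the stronger moment assumption. ∎

**Proof of Lemma 5.** Start with the affine functions $(A\xi+b)_j$ and $1\pm\xi_i$, and eliminate $\xi_k,\dots,\xi_1$ in turn. To eliminate $\xi_i$, split the parameter space by the signs of its coefficients. Solve for $\xi_i$ in each function where its coefficient is nonzero. Pass on the pairwise differences of these roots, together with the functions that do not involve $\xi_i$. Where the functions passed on have fixed signs, the roots have a fixed order, and the old functions have fixed signs between consecutive roots.

At the end, split the parameter space by the signs of the remaining rational functions. The resulting partition depends only on $k$.

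On each part, the cube is, up to a null set, a fixed disjoint union of regions
$$\{\xi:\ \alpha_i(\xi_1,\dots,\xi_{i-1})<\xi_i<\alpha_i'(\xi_1,\dots,\xi_{i-1})\ \text{ for all } i\},$$
on each of which $\operatorname{sgn}(A\xi+b)$ is constant. The bounds are affine, with coefficients rational in $(A,b)$. Iterated integration of $p^{\otimes k}$ over a region gives a polynomial in these coefficients. This takes polynomial time because the number of variables is fixed. ∎

**Proof of Theorem 2.** We use the following theorem [16]. Let $Q:\mathbb R^N\to\mathbb R^r$ have rational polynomial components of degree at most two, and let $P$ be a rational polynomial of degree $D$ in $r$ variables. For fixed $r$, one can compute a real algebraic point in each connected component of $\{P\circ Q=0\}$, in time polynomial in $N$, $D$ and the bit length.

Center the draws, and let $\Gamma(h)$ be the covariance matrix of the guards. Its entries are quadratic in $h$.

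Take a sufficiently large integer $T=O(\sqrt{\log(k/\varepsilon)})$. Square a Taylor polynomial of $e^{-T^2y^2/4}$ of sufficiently large degree $O(\log(k/\varepsilon))$, and normalize it on $[-1,1]$. This gives a rational polynomial density $p$ within $\varepsilon/(10k)$ of $N(0,T^{-2})$. Let $\tilde\pi(A,b)$ be the law in Lemma 5. Whenever $AA^\top=T^2\Gamma(h)$, the law $\tilde\pi(A,b(h))$ is within $\varepsilon/10$ of $\pi(h)$.

For a threshold $t$ and each part of the partition, ask for $(h,A)$ such that $(A,b(h))$ lies in the part and
$$AA^\top=T^2\Gamma(h),\qquad e_l(\tilde\pi)\ge\varepsilon/2\ \text{ for all }l,\qquad\mathrm{dist}(\tilde\pi)\le t .$$
There are $O_k(1)$ conditions. Clear denominators using even powers. With fresh variables $v$, replace $q\ge0$ by $q-v^2=0$, and $q>0$ by $qv^2-1=0$. Then sum the squares of all the equations.

The result has the form $P\circ Q=0$. Here $Q$ lists the entries of $\Gamma(h)$, $b(h)$ and $A$, and the fresh variables, so it has $O_k(1)$ components. The degree and bit length of $P$ are $\mathrm{poly}(L,\log(1/\varepsilon))$, so the cited theorem applies.

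Every $\varepsilon$-safe $h^*$ yields a solution for each $t\ge\mathrm{dist}(\pi(h^*))+\varepsilon/10$. Every solution is correct and has true distance at most $t+\varepsilon/10$. Binary search on $t$, to precision $\varepsilon/2$, gives an $\varepsilon$-repair. If even $t=1$ is infeasible, no $\varepsilon$-safe vector exists. ∎

**Proof of Lemma 6.** By the PCP theorem in the form of [12], SAT reduces to formulas with three literals per clause and five occurrences per variable. Satisfiability is preserved, and in the negative case every assignment violates a fraction $\gamma_0>0$ of the $M$ clauses.

Represent truth by $+1$ and negation by a change of sign. For each clause with literals $\ell_1,\ell_2,\ell_3$, add two new coordinates $y,y'$ and the equation
$$\ell_1+\ell_2+\ell_3+y+y'=1 .$$
These equations define a nonempty space $V$, with $n=13M/5$. A satisfying assignment extends to a sign vector in $V$.

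Conversely, take $x\in V$ and round it to signs. If all five coordinates of an equation move by less than $1/10$, the rounded integers still satisfy it, so the clause is true. Each coordinate occurs in at most five equations. In the negative case, therefore, at least $\gamma_0M/5=\gamma_0n/13$ coordinates move by $1/10$ or more. ∎

**Proof of Lemma 7.** Repeating all coordinates equally often preserves Lemma 6. So, for a small fixed $c$, every formula of length $\lfloor N^c\rfloor$ yields a space $V\subseteq\mathbb R^n$ with $N/2\le n\le N$. Let the holes parametrize $x\in V$. Let $G,G_1,\dots,G_n$ be standard Gaussian draws, with distribution function $\Phi$.

*Measuring the test function.* Use the guards $S_a(x)+G-l\eta$ for $0\le l\le D+1$. The $l$-th is positive with probability $\mathbb E\,\Phi(S_a(x)-l\eta)$.

The function $F-c_0$ is a linear combination of $\Phi',\dots,\Phi^{(D+1)}$. Replacing derivatives by finite differences gives rational numbers $\alpha_l$ with
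$$\sup_y\Big|F(y)-c_0-\sum_l\alpha_l\Phi(y-l\eta)\Big|\le C\eta,\qquad\sum_l|\alpha_l|\le C\eta^{-D-1}.$$
Take $\eta$ rational and a small constant multiple of $\beta$. Then a linear function $\Lambda$ of the profile is within $\beta/10$ of $\mathbb EF(S_a(x))-c_0$. Let $t$ be a rational within $\beta/10$ of $\mathbb EF(S_a(\mathbf 1))-c_0$, and require $|\Lambda-t|<\beta/2$.

*Measuring the norm.* Use the guard $\sum_ix_iG_i-\lceil\sqrt n\rceil$. Its probability of being positive increases with $|x|^2/n$, with derivative bounded below on $[\frac12,\frac32]$. Require this probability to be within $c\beta$ of a close rational approximation to its value at $|x|^2=n$. This forces $\big||x|^2/n-1\big|\le\beta$.

The instance has $D+3$ guards and four linear inequalities, and we set $\mathrm{dist}=0$. By symmetry, $S_a(x)$ has the same law for all sign vectors $x$. After scaling the inequalities to be 1-Lipschitz, every sign vector in $V$ is therefore $\varepsilon$-safe for $\varepsilon=c\beta^{D+2}$. By separation, no far vector is correct.

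A repair algorithm thus decides the formula. Hardwire the numerical constants for each $n\in[N/2,N]$, amplify the success probability, and fix the random bits. This gives polynomial-size circuits for infinitely many lengths, contradicting (H). If $\beta$ is constant, so is $\varepsilon$. ∎

**Proof of Lemma 8.** Write $F=F_J$ and $\tilde x=\min(1,|x|)$. Define
$$I(x,y)=\tfrac12\big(F(x+y)+F(x-y)\big)-F(x)-F(y).$$
This function is even in each variable and vanishes on both axes. We claim that
$$|I(x,y)|\le C\tilde x^2\tilde y^2\big(\tilde x^{2J}+\tilde y^{2J}\big).\tag{2}$$
If $|x|,|y|\le1$, integrate $\partial_x^2\partial_y^2I$ twice in each variable and use $|F''''(u)|\le C|u|^{2J}$. If only one variable is at most $1$ in absolute value, use that $F''$ is bounded. If neither is, use that $F$ is bounded.

Let $Y_i=X_1+\dots+X_i$. By symmetry, the difference to be bounded equals $\sum_i\mathbb EI(Y_{i-1},X_i)$. Symmetry and the concavity of $\min(1,\cdot)$ give $\mathbb E\tilde Y_i^2\le\mathbb E\tilde Y_{i-1}^2+\mathbb E\tilde X_i^2$, so $\mathbb E\tilde Y_i^2\le\mu_2$. Also $\tilde Y_i\le\sum_l\tilde X_l$, so $\mathbb E\tilde Y_i^q\le n^{q-1}\mu_q$ for $q\ge1$. Both bounds now follow from (2) and independence. ∎

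**Proof of Lemma 9.** Write $f=f_J$. For $u\ge0$, concavity gives
$$f(u)+uf'(u)(x_i^2-1)-f(ux_i^2)\ge0 .$$
The left side grows as $x_i^2$ moves away from $1$. By strict concavity and compactness, it is at least a positive constant when $u\in[1,4]$ and $\big||x_i|-1\big|\ge\frac1{10}$.

Put $u=a^2Z^2$, take expectations, and sum over $i$. The sum is at least $cnW(a)$. The middle terms contribute at most $C\beta n\,m(a)$, because $0\le uf'(u)\le f(u)\le C\min(1,u)$. ∎

**Proof of Theorem 3.** Cramér's theorem states that independent summands of a Gaussian are Gaussian [13]. It implies that $Z$ is not attracted to the normal law. Otherwise the correspondingly scaled sums from $\nu$, centered at their medians, would be tight. All their limit points would be Gaussian with the same positive variance, so after recentering $\nu$ would be attracted too.

*Finding scales.* Lévy's criterion [13] states that $Z$ is attracted to the normal law if and only if
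$$\frac{y^2\,\mathbb P(|Z|>y)}{\mathbb E[Z^2;|Z|\le y]}\longrightarrow0\qquad(y\to\infty).$$
Put $T(a)=\mathbb P(|aZ|\ge1)$ and $\omega(a)=T(a)/m(a)$. By the criterion, there is $\omega_0\in(0,\frac12]$ such that $\omega(a)\ge\omega_0$ for arbitrarily small $a$. We may take these $a$ to be powers of two, since rounding $a$ up does not decrease $T$ and at most quadruples $m$.

We claim that $W(a)\ge c_1m(a)$ for some $c_1>0$ and arbitrarily small powers of two. Suppose instead that $W(a)=o(m(a))$ along powers of two. We have
$$T(a/2)=T(a)-W(a),\qquad m(a/2)\le T(a)+\tfrac14\big(m(a)-T(a)\big).$$
Hence
$$\omega(a/2)\ge\frac{4\,(\omega(a)-o(1))}{1+3\omega(a)} .$$
For small $a$, the bound $\omega\ge\omega_0$ therefore passes from $a$ to $a/2$. So it holds at all small powers of two. Then $W(a)=o(T(a))$, and $T(a/2)/T(a)\to1$. This contradicts the bound $T(a)\le Ca^c$, which follows from a finite positive moment. The claim follows.

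*Separating.* Take such an $a$, let $J=0$, and let $N=\lfloor\lambda/m(a)\rfloor$ for a small constant $\lambda$. Since $m(a)\le Ca^c$, we have $N\to\infty$, and $a$ has $O(\log N)$ bits.

Let $N/2\le n\le N$ and $|x|^2\le2n$. The variables $X_i=ax_iZ_i$ satisfy
$$\mu_2\le\sum_i\max(1,x_i^2)\,m(a)\le3\lambda .$$
Apply Lemma 8 to both $x$ and $\mathbf 1$, and then Lemma 9. For far $x$ with $\big||x|^2/n-1\big|\le\beta$, this gives
$$\mathbb EF_0(S_a(\mathbf 1))-\mathbb EF_0(S_a(x))\ge(cc_1-C\beta)\,n\,m(a)-C\lambda^2 .$$
For large $N$ we have $n\,m(a)\ge\lambda/3$. Choose $\lambda$ and then $\beta$ to be small constants, so that the right side is at least $\beta$. Lemma 7 with $D=0$ completes the proof. ∎

**Proof of Theorem 4.** By Cramér's theorem, $Z$ is not Gaussian. Let $p=\sup\{q:\mathbb E|Z|^q<\infty\}$. Below, $n\in[N/2,N]$, and $x$ is far with $\big||x|^2/n-1\big|\le\beta$.

*Case $p<2$.* Then $\nu$ is not attracted to the normal law, and Theorem 3 applies.

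*Case $2\le p<\infty$.* Choose $J$ with $2J+2\ge p$. There are arbitrarily small powers of two $a$ with $W(a)\ge a^{p+1/4}$, since otherwise $\mathbb E|Z|^{p+1/8}$ would be finite.

The moments of orders $3/2$ and $p-1/4$ are finite. So, for both $x$ and $\mathbf 1$,
$$\mu_2\le Cn(a\sqrt n)^{3/2},\qquad\mu_{2J+2}\le Cn(a\sqrt n)^{p-1/4}.$$
The error in Lemma 8 is thus at most $Cn^Ca^{p+5/4}$. Take $N=\lfloor a^{-c}\rfloor$, with $c$ small enough that this error is at most $Ca^{p+1}$. Take $\beta=a^{p+1}$, which is at least $N^{-O(1)}$. By Lemma 9, the two expectations differ by at least
$$n\big(ca^{p+1/4}-Ca^{p+1}\big)-Ca^{p+1}.$$
This exceeds $\beta$ for small $a$, and Lemma 7 applies.

*Case $p=\infty$.* A Gaussian law is determined by its moments. Hence $Z$ has a first nonzero cumulant $\kappa_r$ with $r\ge3$, and $r$ is even by symmetry. Let $\sigma^2=\mathrm{Var}\,Z$ and $F(y)=y^re^{-y^2/2}$.

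We have $|F(y)-y^r|\le y^{r+2}$. The moment–cumulant formula and Minkowski's inequality give, for both $x$ and $\mathbf 1$,
$$\mathbb EF(S_a(x))=a^r\Big((r-1)!!\,\sigma^r|x|^r+\kappa_r\sum_ix_i^r\Big)+O\big((an)^{r+2}\big).$$
For $v\ge0$ and an integer $s\ge2$, we have $v^s\ge1+s(v-1)+(v-1)^2$. Since $x$ is far, this yields $\sum_ix_i^r\ge n+cn-C\beta n$.

Take $a=N^{-r-2}$ and $\beta=a^r$. The two expectations differ by at least
$$a^r\big(cn-C\beta n^{r/2}-Ca^2n^{r+2}\big)\ge a^r(cn-C).$$
This exceeds $\beta$ for all large $N$, and Lemma 7 applies. ∎

## References

1. Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., Wallach, H.: A reductions approach to fair classification. In: ICML (2018)
2. Albarghouthi, A., D'Antoni, L., Drews, S.: Repairing decision-making programs under uncertainty. In: CAV, LNCS 10426, pp. 181–200 (2017)
3. Barak, B., Kothari, P., Steurer, D.: Quantum entanglement, sum of squares, and the log rank conjecture. In: STOC (2017)
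4. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: FOCS (2011)
5. Barvinok, A.: Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. **10** (1993)
6. Bhaskara, A., Vijayaraghavan, A.: Approximating matrix $p$-norms. In: SODA (2011)
7. Chaudhuri, S., Clochard, M., Solar-Lezama, A.: Bridging Boolean and quantitative synthesis using smoothed proof search. In: POPL (2014)
8. Daskalakis, C., De, A., Diakonikolas, I., Moitra, A., Servedio, R.: A polynomial-time approximation scheme for fault-tolerant distributed storage. In: SODA (2014)
9. De, A.: Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. In: SODA (2018)
10. Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C., Zarifis, N.: Agnostic proper learning of halfspaces under Gaussian marginals. In: COLT (2021)
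11. Drews, S., Albarghouthi, A., D'Antoni, L.: Efficient synthesis with probabilistic constraints. In: CAV (2019). arXiv:1905.08364
12. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45** (1998)
13. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley (1971)
14. Frieze, A., Jerrum, M., Kannan, R.: Learning linear transformations. In: FOCS (1996)
15. Gopalan, P., O'Donnell, R., Wu, Y., Zuckerman, D.: Fooling functions of halfspaces under product distributions. In: CCC (2010)
16. Grigoriev, D., Pasechnik, D.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complex. **14** (2005)
17. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
18. Guruswami, V., Raghavendra, P.: Hardness of learning halfspaces with noise. SIAM J. Comput. **39** (2009)
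19. Rogozin, B.A.: An estimate for concentration functions. Theory Probab. Appl. **6** (1961)
20. Servedio, R.: Every linear threshold function has a low-weight approximator. Comput. Complex. **16** (2007)
21. Tikhonov, S., Vasilyan, A.: Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594 (2026)
22. Woodworth, B., Gunasekar, S., Ohannessian, M., Srebro, N.: Learning non-discriminatory predictors. In: COLT (2017)
23. Zheng, Z.: Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344 (2026)
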